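\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\vphi}{\varphi}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Unknown Eigenvalues in Instrumental Variable Regression with Unbounded Singular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study instrumental regression when the singular functions of the conditional expectation operator are known and its eigenvalues, of order $k^{-t}$, are not. For bounded singular functions, Loubes and Marteau showed that this costs at most a logarithmic factor. We determine how far boundedness can be relaxed. Let the response have a bounded second moment given the instrument, let the regression function lie in a Sobolev ellipsoid of order $s$, and let the sum of the squares of the first $m$ singular functions be uniformly $O(m^\alpha)$. If the constants defining the class are generous enough, the worst minimax risk over such singular systems is of order $n^{-2s/D}$, where
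$$D=\min\{\max(\alpha+t,\,2s+2t+1),\;2s+4t+1\}.$$
Thus unknown eigenvalues leave the rate unchanged if and only if $\alpha\le 2s+t+1$, and at worst they double the degree of ill-posedness. The rate is attained without knowledge of $s$. One system, independent of $n$, realizes the lower bound up to a factor $\log^2 n$. The loss disappears if a uniform bound on the regression function is known.
\end{abstract}

\noindent\textbf{Subject Class. MSC-2020}: 62G05, 62G20, 62C20.

\section*{Introduction}

In the instrumental variable model, a response $Y$, an explanatory variable $X$ and an instrument $W$ are linked by
\begin{equation}\label{model}
Y=\vphi(X)+U,\qquad \E(U|W)=0 .
\end{equation}
The error may be correlated with $X$, so $\vphi$ cannot be recovered by regressing $Y$ on $X$. Conditioning on the instrument gives instead the inverse problem
$$r:=\E(Y|W)=T\vphi,\qquad Th:=\E(h(X)|W),$$
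in which both $r$ and $T$ have to be learned from the data. We refer to \cite{NP,HH,DFFR} for the model and its use in econometrics.

Loubes and Marteau \cite{LM} consider the case where the singular functions of $T$ are known and its eigenvalues, of order $k^{-t}$, are estimated. Their spectral cut-off estimator matches, up to logarithmic factors, an oracle who knows the eigenvalues. It therefore nearly attains the rate $n^{-2s/(2s+2t+1)}$ for a function of regularity $s$. They assume that the singular functions are uniformly bounded, and they note that this may look restrictive.

Related work also finds that estimating the operator is cheap. Johannes and Schwarz \cite{JS1} remove the logarithmic loss for the trigonometric basis. Their non-adaptive bound covers other bases, under a Cram\'er condition on products of basis functions. Asin and Johannes \cite{AJ} do not need the singular functions. They assume a bounded joint density, a bounded regression function, and bases whose first $m$ squared elements sum to $O(m)$. In the Gaussian sequence model, eigenvalues observed with the same noise level as the data do not affect the rate \cite{CH,JS2}. The lower bounds of \cite{CR,JS1,MLCG} for model \eqref{model} are proved with the operator held fixed, so they cannot reveal a cost of estimating it.

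In this paper we show that this cost can be polynomial, and we compute it. Suppose that $\E(Y^2|W)$ is bounded, that $\vphi$ lies in a Sobolev ellipsoid, and that the first $m$ squared singular functions sum to $O(m^\alpha)$. Bounded systems have $\alpha=1$. We prove that the known-eigenvalue rate remains attainable up to $\alpha=2s+t+1$. Beyond this value the worst-case rate is $n^{-2s/(\alpha+t)}$, until it reaches $n^{-2s/(2s+4t+1)}$. This last rate, in which $t$ has become $2t$, is attainable with no condition at all on the singular functions. The lower bound comes from an example with uniform marginals and a binary response, which satisfies every formal assumption of \cite{LM} except the boundedness of the singular functions. Its regression functions are not uniformly bounded, and we show that this is unavoidable.

Section \ref{s:model} sets up the model and the estimator. Section \ref{s:main} states an oracle inequality, the resulting rates and the matching lower bound. Section \ref{s:lem} contains the technical lemmas, including the construction of the example, and Section \ref{s:proofs} the proofs.

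\section{IV regression with a known singular system}\label{s:model}

We observe $n\ge10$ independent copies of $(Y,X,W)$ satisfying \eqref{model}, with $\vphi\in L^2_X$. A \emph{singular system} $\cS$ consists of the laws of $X$ and of $W$, an orthonormal basis $(\phi_k)_{k\ge1}$ of $L^2_X$ and an orthonormal family $(\psi_k)_{k\ge1}$ of $L^2_W$. The statistician knows $\cS$, and knows that
\begin{equation}\label{svd}
T\phi_k=\la_k\psi_k,\qquad k\ge1,
\end{equation}
for some unknown $\la_k>0$, which we call eigenvalues as in \cite{LM}. Put
$$\theta_k=\langle\vphi,\phi_k\rangle,\qquad r_k=\E[Y\psi_k(W)]=\la_k\theta_k .$$
We write $\|\cdot\|$ for the norm of $L^2_X$, $|\cdot|$ for the Euclidean norm, and $\|\psi_k\|_1=\E|\psi_k(W)|$.

Since the singular functions may have heavy tails, we replace sample means by directional medians of means, an idea taken from Lugosi and Mendelson \cite{LuM}. Let $Z_1,\dots,Z_N$ be vectors in $\mathbb R^d$ and let $K\le N$ be odd. Form $K$ disjoint groups of size $\lfloor N/K\rfloor$, and let $\mathrm{med}(v)$ be the median of the $K$ group averages of $\langle Z_i,v\rangle$. Fix a $1/2$-net $\mathcal V$ of the unit sphere with at most $5^d$ points. We denote by $\mathrm{MM}_K(Z)$ the minimizer of least norm of
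$$z\mapsto\max_{v\in\mathcal V}|\langle z,v\rangle-\mathrm{med}(v)| .$$

Split the sample into two parts of size $N=\lfloor n/2\rfloor$. The first part is used to estimate the $r_k$, block by block, in the spirit of \cite{CT}. For $j\ge0$ let
$$I_j=\{2^j,\dots,2^{j+1}-1\},\qquad K_j=2^{j+1}+1,\qquad \delta_j=60\sqrt{K_j/N}.$$
If $K_j>N$, set $\tilde r_{I_j}=0$. Otherwise set
$$\hat r_{I_j}=\mathrm{MM}_{K_j}\big((Y\psi_k(W))_{k\in I_j}\big),\qquad \tilde r_{I_j}=\hat r_{I_j}\one\{|\hat r_{I_j}|>3\delta_j\}.$$

The second part is used to estimate the eigenvalues. Choose functions $g_k\in L^2_W$ and numbers $V_k$ such that
\begin{equation}\label{gk}
\langle g_k,\psi_k\rangle=1,\qquad \E[\phi_k^2(X)g_k^2(W)]\le V_k .
\end{equation}
By \eqref{svd}, $\la_k=\E[\phi_k(X)g_k(W)]$. The choice made in \cite{LM} is $g_k=\psi_k$. Another choice, which satisfies \eqref{gk} for every system, is
\begin{equation}\label{sign}
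g_k=\frac{\operatorname{sign}\psi_k}{\|\psi_k\|_1},\qquad V_k=\|\psi_k\|_1^{-2}.
\end{equation}
Following Neumann \cite{Neu}, we invert an estimated eigenvalue only when it exceeds its noise level:
$$\hat\la_k=\mathrm{MM}_5\big(\phi_k(X)g_k(W)\big),\qquad \Delta_k=60\sqrt{5V_k/N},\qquad \xi_k=\hat\la_k^{-1}\one\{\hat\la_k\ge\Delta_k\}.$$
The estimator is the finite sum
\begin{equation}\label{est}
\vphi^\star=\sum_{k\ge1}\xi_k\tilde r_k\phi_k .
\end{equation}

\section{Main results}\label{s:main}

We work under the following two assumptions.
\begin{description}
\item[Moment condition:] Almost surely,
\begin{equation}\label{mom}
\E(Y^2|W)\le1 .
\end{equation}
\item[Degree of ill-posedness:] There are $t,\la_L,\la_U>0$ such that
\begin{equation}\label{IP}
\la_Lk^{-t}\le\la_k\le\la_Uk^{-t},\qquad k\ge1 .
\end{equation}
\end{description}
Condition \eqref{IP} is that of \cite{LM}. Condition \eqref{mom} replaces their exponential moment condition on $Y$. Neither moment condition implies the other, and both hold when $|Y|\le1$.

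\subsection{Oracle inequality}

If the eigenvalues were known, the spectral cut-off estimator at level $m$, built from sample means, would have risk at most
$$R_0(m,\vphi)=\sum_{k>m}\theta_k^2+\frac1n\sum_{k=1}^m\la_k^{-2},$$
whatever the singular system. Under the variance condition of \cite{LM}, this is their oracle risk up to constants.

\begin{thm}\label{t:oracle}
Assume \eqref{gk}, \eqref{mom} and \eqref{IP}. For every singular system,
\begin{equation}\label{oracle}
\E\|\vphi^\star-\vphi\|^2\le C\inf_{m\ge1}R_0(m,\vphi)+C\sum_{k\ge1}\theta_k^2\min\Big(1,\frac{V_k}{n\la_k^2}\Big),
\end{equation}
where $C$ depends only on $t,\la_L,\la_U$.
\end{thm}

The last sum bounds the price of the unknown eigenvalues. Suppose that $\inf_k\|\psi_k\|_1>0$, which by H\"older's inequality holds if $\sup_k\E|\psi_k(W)|^p<\infty$ for some $p>2$. With the choice \eqref{sign}, the risk is then at most a constant times $(1+\|\vphi\|^2)\inf_mR_0(m,\vphi)$. There is no logarithmic factor and no condition on the $\phi_k$. In general, however, the last sum can dominate.

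\subsection{Rate of convergence}

\begin{description}
\item[Regularity condition:] For some $s,Q>0$,
\begin{equation}\label{sob}
\sum_{k\ge1}k^{2s}\theta_k^2\le Q .
\end{equation}
\item[Growth of order $\alpha$:] For some $\alpha\ge1$ and $C_1>0$, and all $m\ge1$,
\begin{equation}\label{growth}
\Big\|\sum_{k\le m}\phi_k^2\Big\|_\infty\le C_1m^\alpha,\qquad \Big\|\sum_{k\le m}\psi_k^2\Big\|_\infty\le C_1m^\alpha .
\end{equation}
The value $\alpha=\infty$ means that no condition is imposed.
\end{description}
Condition \eqref{growth} is the usual way to measure a basis in series estimation \cite{New}. Bounded bases and wavelets have $\alpha=1$, and Legendre polynomials have $\alpha=2$.

Let $\cP(\cS)$ be the set of laws with singular system $\cS$ that satisfy \eqref{model}, \eqref{mom}, \eqref{IP} and \eqref{sob}. Define
$$M_n(\cS)=\inf_{\hat\vphi}\sup_{\cP(\cS)}\E\|\hat\vphi-\vphi\|^2,\qquad
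D(\alpha)=\begin{cases}2s+2t+1,&\alpha\le2s+t+1,\\ \alpha+t,&2s+t+1\le\alpha\le2s+3t+1,\\ 2s+4t+1,&\alpha\ge2s+3t+1.\end{cases}$$
The infimum is over all estimators, which may depend on $\cS$ and on all the constants.

For $\alpha<\infty$, Lemma \ref{l:var} below shows that $g_k=\psi_k$ satisfies \eqref{gk} with $V_k=C_2k^{\max(\alpha-t,1)}$. For each $k$ we take either this choice or \eqref{sign}, whichever has the smaller $V_k$. For $\alpha=\infty$ we take \eqref{sign}.

\begin{cor}\label{c:rate}
Let $s,t>0$ and $1\le\alpha\le\infty$. For every system $\cS$ with growth of order $\alpha$,
$$\sup_{\cP(\cS)}\E\|\vphi^\star-\vphi\|^2\le Cn^{-2s/D(\alpha)},$$
where $C$ depends only on $s,t,\alpha,Q,\la_L,\la_U,C_1$.
\end{cor}

The estimator never uses $s$ or $Q$. For $\alpha<\infty$ it uses $\alpha,C_1,t,\la_U$ through $V_k$, and for $\alpha=\infty$ it uses only $\cS$.

\subsection{Lower bound}

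Our main result is that the exponent $D(\alpha)$ cannot be improved.

\begin{thm}\label{t:lower}
Let $s,t,Q>0$ and $1\le\alpha\le\infty$. There are $L=L(s,t,\alpha)$ and $c=c(s,t,\alpha,Q)>0$ such that the following holds whenever $\la_L^{-1},\la_U,C_1\ge L$.
\begin{itemize}
\item[(i)] For every $n$ there is a system $\cS_n$ with growth of order $\alpha$ such that
$$M_n(\cS_n)\ge c\,n^{-2s/D(\alpha)} .$$
\item[(ii)] There is one system $\cS$ with growth of order $\alpha$ such that, for every $n$,
$$M_n(\cS)\ge c\,n^{-2s/D(\alpha)}(\log n)^{-2}.$$
\end{itemize}
Both bounds are obtained with $X$ and $W$ uniform on $(0,1]$, $Y\in\{-1,1\}$ and $3/4\le\mathrm{Var}(Y\psi_k(W))\le1$ for all $k$. If $\alpha>2s+t+1$, they hold even when the law of $(Y,W)$ is known.
\end{thm}

In particular, let $\alpha>2s+t+1$ and take the system in (ii). Whatever the power $a$, no estimator has risk $O\big((\log n)^a\inf_mR_0(m,\vphi)\big)$ uniformly over $\cP(\cS)$. So an oracle inequality with logarithmic loss, as in \cite{LM}, cannot be extended beyond $\alpha=2s+t+1$.

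The exponent $4t$ has a simple meaning. When $r$ is known, $\la_k^2\theta_k=\E[r(W)\phi_k(X)]$ can be estimated with variance at most $1/n$ for any system. Recovering $\theta_k$ from it means inverting $T^*T$, whose degree of ill-posedness is $2t$.

Condition \eqref{sob} does not force $\vphi$ to be bounded, and the example depends on this.

\begin{prop}\label{p:bounded}
Let $A>0$. For every singular system $\cS$ there is an estimator whose risk is at most $Cn^{-2s/(2s+2t+1)}$ at every law in $\cP(\cS)$ with $\|\vphi\|_\infty\le A$. The estimator uses $A,s,t,Q$, and $C$ depends only on these and on $\la_L,\la_U$.
\end{prop}

\begin{rem}\label{r:mom}
Finitely many moments cannot in general replace this uniform bound. For $\alpha>2s+t+1$, the laws used in Theorem \ref{t:lower} have $\E(U|X)\ne0$, and $\E|\vphi(X)|^p$ and $\E|U|^p$ are uniformly bounded for each $2\le p<2+4s/(3t)$.
\end{rem}

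To summarize, knowing the singular functions makes the eigenvalues free of charge under much weaker conditions than boundedness. Without any condition it still guarantees a polynomial rate, but only the one that corresponds to twice the degree of ill-posedness.

\section{Technical lemmas}\label{s:lem}

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on the fixed parameters of the statement being proved, and $a\asymp b$ if $a\lesssim b\lesssim a$.

\subsection{Lemmas for the upper bound}

\begin{lem}\label{l:mom}
Let $Z_1,\dots,Z_N$ be i.i.d.\ in $\mathbb R^d$ with mean $\mu$, and suppose that $\mathrm{Var}\langle Z_1,v\rangle\le1$ for all unit vectors $v$. Let $K$ be odd with $\max(d,3)\le K\le N$. Put $\delta=60\sqrt{K/N}$ and $G=|\mathrm{MM}_K(Z)-\mu|$. Then $P(G>x\delta)\le x^{-K}$ for all $x\ge1$. Consequently
$$\E G^2\le3\delta^2,\qquad \E\big[G^2\one\{G>2\delta\}\big]\le12\cdot2^{-K}\delta^2 .$$
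\end{lem}

\begin{proof}
Each group has at least $N/(2K)$ elements. Put $y=10x\sqrt{2K/N}$. By Chebyshev's inequality, a group average of $\langle Z_i,v\rangle$ differs from $\langle\mu,v\rangle$ by more than $y$ with probability at most $(10x)^{-2}$. If the median does so, then so do more than $K/2$ groups. This has probability at most $2^K(10x)^{-K}$. Hence
$$G_0:=\max_{v\in\mathcal V}|\mathrm{med}(v)-\langle\mu,v\rangle|$$
exceeds $y$ with probability at most $5^d(5x)^{-K}\le x^{-K}$. By the net property and the definition of the estimator,
$$G\le2\max_{v\in\mathcal V}|\langle\mathrm{MM}_K(Z)-\mu,v\rangle|\le4G_0 .$$
Since $4y\le x\delta$, the tail bound follows. Integrating it gives the two moment bounds.
\end{proof}

\begin{lem}\label{l:block}
Under \eqref{mom}, for every $j\ge0$,
$$\E|\tilde r_{I_j}-r_{I_j}|^2\le24\min(|r_{I_j}|^2,\delta_j^2)+12\cdot2^{-K_j}\delta_j^2 .$$
\end{lem}

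\begin{proof}
If $K_j>N$, the left side is $|r_{I_j}|^2$, and $|r_{I_j}|^2\le\E Y^2\le1\le\delta_j^2$. Otherwise Lemma \ref{l:mom} applies, because $\E[Y^2(\sum_kv_k\psi_k(W))^2]\le|v|^2$. Put $G=|\hat r_{I_j}-r_{I_j}|$. The error is always at most $G+3\delta_j$, which gives the bound $24\delta_j^2$. If $|r_{I_j}|\le\delta_j$, the block is kept only when $G>2\delta_j$. The squared error is then at most $|r_{I_j}|^2+G^2\one\{G>2\delta_j\}$.
\end{proof}

\begin{lem}\label{l:inv}
Under \eqref{gk}, $\E(\la_k\xi_k-1)^2\le28\min(1,\Delta_k^2/\la_k^2)$.
\end{lem}

\begin{proof}
Put $z=\la_k/\Delta_k$, so that $0\le\la_k\xi_k\le z$. If $z\le2$, then $(\la_k\xi_k-1)^2\le1\le4\min(1,z^{-2})$.

Let $z>2$, and apply Lemma \ref{l:mom} to $\phi_k(X)g_k(W)/\sqrt{V_k}$ with $K=5$. On the event $|\hat\la_k-\la_k|\le\la_k/2$ we have $\hat\la_k>\Delta_k$ and $|\la_k\xi_k-1|\le2|\hat\la_k-\la_k|/\la_k$. This event contributes at most $12z^{-2}$. Its complement contributes at most $z^2(2/z)^5\le16z^{-2}$.
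\end{proof}

\begin{lem}\label{l:var}
Under \eqref{IP} and \eqref{growth} with $\alpha<\infty$,
$$\E[\phi_k^2(X)\psi_k^2(W)]\le C_2k^{\max(\alpha-t,1)},$$
where $C_2$ depends only on $\alpha,C_1,t,\la_U$.
\end{lem}

\begin{proof}
Increasing $\alpha$ if necessary, assume $\alpha\ge t+1$. By \eqref{svd}, the left side equals
$$\langle T\phi_k^2,\psi_k^2\rangle=\sum_{i\ge1}\la_i\langle\phi_k^2,\phi_i\rangle\langle\psi_k^2,\psi_i\rangle .$$
Since $\E\phi_k^2(X)=1$, Jensen's inequality gives
$$\sum_{i\in I_j}\langle\phi_k^2,\phi_i\rangle^2\le\E\Big[\phi_k^2(X)\sum_{i\in I_j}\phi_i^2(X)\Big]\le C_12^{(j+1)\alpha}.$$
By Bessel's inequality, the same sum is at most $\E\phi_k^4(X)\le C_1k^\alpha$. Both bounds also hold for the $\psi_i$. The Cauchy--Schwarz inequality on each block now yields
$$\langle T\phi_k^2,\psi_k^2\rangle\lesssim\sum_{j\ge0}2^{-jt}\min(2^j,k)^\alpha\lesssim k^{\alpha-t},$$
which is the claim.
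\end{proof}

\subsection{Lemmas for the lower bound}\label{s:constr}

We use Assouad's lemma in the following form. It follows from \cite[Theorem 2.12]{Tsy}, Pinsker's inequality, and the fact that the Kullback--Leibler divergence is at most the $\chi^2$ divergence.

\begin{lem}\label{l:assouad}
Let $P_\omega$, $\omega\in\{0,1\}^m$, be laws of $(Y,X,W)$ with regression functions $\vphi_\omega=\vphi_0+\tau\sum_i\omega_iv_i$, where the $v_i$ are orthonormal. Suppose that $\chi^2(P_\omega,P_{\omega'})\le1/(2n)$ whenever $\omega$ and $\omega'$ differ in one coordinate. Then every estimator satisfies $\max_\omega\E_\omega\|\hat\vphi-\vphi_\omega\|^2\ge m\tau^2/16$.
\end{lem}

We now build the example. Two requirements compete. An eigenvalue is hard to estimate when its eigenfunction is concentrated on a rare set. But a bounded function $r$ has only a small coefficient on a function supported by a rare set. We therefore give each eigenfunction a thin tail that extends to the common sets, and then check that these tails reveal little about the eigenvalues.

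Throughout this subsection $2s+t+1<\alpha\le2s+3t+1$, and all constants depend only on $s,t,\alpha$. Put
$$\beta=\alpha-1,\qquad q=2s+2t,\qquad \eta=\frac t{2\alpha},\qquad t'=t-2\eta=\frac{t\beta}{\alpha}.$$
We shall use the inequalities
\begin{equation}\label{key}
0<\beta-t\le q,\qquad 0<\eta<q .
\end{equation}

\paragraph{The partition.} We work in $L^2(0,1]$ with Lebesgue measure. For $j\ge0$ let
$$A_j=(0,2^{-j\beta}],\qquad B_j=A_j\setminus A_{j+1},$$
and call $\ell(x)=j$ the level of a point $x\in B_j$. Cut $B_j$ into $2^j$ equal intervals $B_{j,1},\dots,B_{j,2^j}$, called cells. Then $|B_j|\asymp2^{-j\beta}$ and $|B_{j,i}|\asymp2^{-j\alpha}$.

\paragraph{A reference density.} Let $\Pi_j$ be the conditional expectation given the partition $\{B_0,\dots,B_{j-1},A_j\}$. Let $\Pi_j'$ be the conditional expectation given the partition formed by the cells of $B_0,\dots,B_j$ and the set $A_{j+1}$. Let $F(x,w)$ be the kernel of the convex combination
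\begin{equation}\label{ref}
\frac{1-2^{-t'}}2\sum_{j\ge0}2^{-jt'}\Pi_j+\frac{1-2^{-t}}2\sum_{j\ge0}2^{-jt}\Pi_j' .
\end{equation}
It is a symmetric probability density with uniform marginals. Keeping a single term of \eqref{ref} gives
\begin{align}
F(x,w)&\gtrsim2^{l(\beta-t+2\eta)}\ge1,\qquad l=\min(\ell(x),\ell(w)),\label{F1}\\
F(x,w)&\gtrsim2^{j(\alpha-t)}\qquad\text{if }x,w\in B_{j,i}.\label{F2}
\end{align}
The functions that are constant on every cell have the following orthonormal basis of eigenfunctions of \eqref{ref}.
\begin{itemize}
\item[(a)] The constant $1$, with eigenvalue $1$.
\item[(b)] For each $j\ge0$, a centered function $h_j$ supported on $A_j$ and constant on $B_j$ and on $A_{j+1}$. Its eigenvalue is $\frac12(2^{-(j+1)t'}+2^{-jt})\asymp2^{-jt'}$, and $h_j^2\lesssim2^{j\beta}$.
\item[(c)] For each $j\ge1$, any $2^j-1$ orthonormal centered functions supported on $B_j$ and constant on its cells. Their eigenvalue is $2^{-jt}/2$, and their squares sum to at most $|B_{j,1}|^{-1}\lesssim2^{j\alpha}$.
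\end{itemize}
Indeed, each $\Pi_l$ and each $\Pi'_l$ either fixes or annihilates each of these functions. The operator \eqref{ref} vanishes on their orthogonal complement.

\paragraph{Eigenfunctions with tails.} Let $e_{j,i}$ equal $|B_{j,i}|^{-1/2}$ on the left half of $B_{j,i}$, the opposite on the right half, and $0$ elsewhere. Put $e_j=2^{-j/2}\sum_ie_{j,i}$, so that $|e_j|=|B_j|^{-1/2}\one_{B_j}$.

A \emph{profile} is a sequence $(\eps_j)_{j\ge0}$ in $(0,1]$ with $\eps_0=1$ and $2^{-\eta}\le\eps_{j+1}/\eps_j\le2^\eta$. It will describe how the Sobolev norm of $\vphi$ is shared among the levels. No constant in this subsection depends on it. Note that
\begin{equation}\label{prof}
\eps_j/\eps_l\le2^{\eta\min(l,\,j-l)},\qquad l\le j .
\end{equation}
Set $\rho_j=(2^{-jq}\eps_j)^{1/2}$, $a_j=\rho_j/\rho_{j-1}$ and $b_j=(1-a_j^2)^{1/2}$. Since $\eta<q$, both $a_j$ and $b_j$ are bounded away from $0$ and $1$. Starting from $z_0=e_0$, perform the successive rotations
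$$z_j=a_jz_{j-1}+b_je_j,\qquad u_j=b_jz_{j-1}-a_je_j,\qquad j\ge1,$$
and define
$$\zeta_{j,i}=e_{j,i}+2^{-j/2}(u_j-e_j),\qquad j\ge1,\quad 1\le i\le2^j .$$
To bound the tails, let $H_j\ge0$ vanish on $A_{j+1}$ and satisfy
$$H_j^2=2^{l\beta-(j-l)q+\eta\min(l,\,j-l)}\quad\text{on }B_l,\qquad 0\le l\le j .$$

\begin{lem}\label{l:zeta}
The $\zeta_{j,i}$ form an orthonormal basis of the closed span of the $e_{j,i}$, $j\ge0$. Moreover,
\begin{equation}\label{e0}
e_0=\sum_{j\ge1}\rho_{j-1}b_j2^{-j/2}\sum_i\zeta_{j,i},
\end{equation}
and
\begin{equation}\label{env}
|\zeta_{j,i}-e_{j,i}|\lesssim2^{-j/2}H_j,\qquad \sum_i|e_{j,i}|\lesssim2^{j/2}H_j .
\end{equation}
\end{lem}

\begin{proof}
By induction, $(u_1,\dots,u_j,z_j)$ is an orthonormal basis of the span of $e_0,\dots,e_j$. Iterating $z_{j-1}=b_ju_j+a_jz_j$ and using $\rho_j\to0$ gives
\begin{equation}\label{zl}
z_l=\sum_{j>l}\frac{\rho_{j-1}}{\rho_l}\,b_ju_j .
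\end{equation}
Hence $(u_j)_{j\ge1}$ is an orthonormal basis of the closed span of $(e_j)_{j\ge0}$.

Let $E_j$ be the orthogonal complement of $e_j$ in the span of $(e_{j,i})_i$, so that $E_0=\{0\}$. The linear map that fixes $E_j$ and sends $e_j$ to $u_j$ is an isometry, and it sends $e_{j,i}$ to $\zeta_{j,i}$. So $(\zeta_{j,i})_i$ is an orthonormal basis of $E_j\oplus\mathbb Ru_j$, which proves the first claim. Since $u_j=2^{-j/2}\sum_i\zeta_{j,i}$, formula \eqref{e0} is \eqref{zl} with $l=0$.

The recursion shows that $|\langle u_j,e_l\rangle|\le\rho_{j-1}/\rho_l\lesssim\rho_j/\rho_l$ for $l<j$. Also $|\langle u_j,e_j\rangle|\le1$, and $\langle u_j,e_l\rangle=0$ for $l>j$. With \eqref{prof} this gives $|u_j|+|e_j|\lesssim H_j$, and \eqref{env} follows.
\end{proof}

The next lemma is the core of the argument. Its first part keeps the densities positive. Its second part bounds the Fisher information for one eigenvalue.

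\begin{lem}\label{l:core}
We have
\begin{align}
\sum_{j\ge1}2^{-jt}\sum_i|\zeta_{j,i}(x)\zeta_{j,i}(w)|&\lesssim F(x,w),\label{dom}\\
\iint\frac{\zeta_{j,i}^2(x)\,\zeta_{j,i}^2(w)}{F(x,w)}\,dx\,dw&\lesssim2^{-j(\alpha-t)} .\label{fisher}
\end{align}
\end{lem}

\begin{proof}
By \eqref{env},
\begin{equation}\label{prod}
\sum_i|\zeta_{j,i}(x)\zeta_{j,i}(w)|\lesssim\sum_i|e_{j,i}(x)e_{j,i}(w)|+H_j(x)H_j(w).
\end{equation}
The sum on the right vanishes unless $x$ and $w$ lie in the same cell of $B_j$, and it is then of order $2^{j\alpha}$. By \eqref{F2}, its contribution to \eqref{dom} is $\lesssim F$.

For the other term, let $l=\ell(x)\le l'=\ell(w)$. Only $j\ge l'$ contributes, and for such $j$,
$$H_j^2(x)\le2^{l(\beta+\eta)-(l'-l)q},\qquad H_j^2(w)\le2^{l'\beta}.$$
Therefore
$$\sum_{j\ge l'}2^{-jt}H_j(x)H_j(w)\lesssim2^{l(\beta-t+\eta/2)}\,2^{(l'-l)(\beta-q-2t)/2}.$$
The last factor is at most $1$ by \eqref{key}, and \eqref{F1} completes the proof of \eqref{dom}.

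We turn to \eqref{fisher}. Since $\zeta_{j,i}$ has norm $1$, the square $B_{j,i}\times B_{j,i}$ contributes $\lesssim2^{-j(\alpha-t)}$ by \eqref{F2}. Consider a pair $(x,w)$ outside this square at which the integrand is not zero. Both levels are at most $j$. Hence one of the two points lies outside $B_{j,i}$ and has level $\min(\ell(x),\ell(w))$. Apply \eqref{F1} and integrate out the other point. By \eqref{env}, such pairs contribute at most a constant times
\begin{align*}
\int_{B_{j,i}^c}\zeta_{j,i}^2(x)\,2^{-\ell(x)(\beta-t+2\eta)}dx
&\lesssim2^{-j}\sum_{l=0}^j2^{-(j-l)q+\eta l}\,2^{-l(\beta-t+2\eta)}\\
&\le2^{-j}\,2^{-j(\beta-t)}\sum_{l\ge0}2^{-\eta l}.
\end{align*}
The last step uses $q\ge\beta-t$. Since $1+\beta=\alpha$, this proves \eqref{fisher}.
\end{proof}

\paragraph{The operators.} The functions (a), (b), (c) and the $\zeta_{j,i}$ span the functions that are constant on every half-cell. Complete them to an orthonormal basis of $L^2(0,1]$ with the Haar wavelets of all the half-cells, enumerated as $\chi_1,\chi_2,\dots$. Put $\nu_i=(2^i\|\chi_i\|_\infty^2)^{-1-t}$, so that $\sum_i\nu_i\|\chi_i\|_\infty^2\le1$. For an array $\omega=(\omega_{j,i})$ with entries in $\{0,1\}$, define
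\begin{equation}\label{fomega}
f_\omega(x,w)=F(x,w)+\gamma\sum_{j,i}(1+\omega_{j,i})2^{-jt}\zeta_{j,i}(x)\zeta_{j,i}(w)+\gamma\sum_i\nu_i\chi_i(x)\chi_i(w).
\end{equation}
By \eqref{dom} and \eqref{F1}, we can fix $\gamma=\gamma(s,t,\alpha)\in(0,1/2)$ so that the absolute values of the terms added to $F$ sum to at most $F/2$, for every $\omega$.

\begin{lem}\label{l:system}
Each $f_\omega$ is a probability density with uniform marginals, and $f_\omega\ge F/2$. The above basis has an enumeration $(\phi_k)$, independent of $\omega$, with the following properties. The conditional expectation operator of $f_\omega$ satisfies $T_\omega\phi_k=\la_k(\omega)\phi_k$, with $\la_k(\omega)\asymp k^{-t}$. The index of $\zeta_{j,i}$ is of order $2^j$. Finally, $\sum_{k\le m}\phi_k^2\lesssim m^\alpha$ for all $m$.
\end{lem}

\begin{proof}
Every basis function is bounded and the series in \eqref{fomega} are dominated by $F$, so we may integrate term by term. Hence the marginals are uniform and $T_\omega$ is diagonal in the basis. The eigenvalues of (a), (b), (c) are unchanged. That of $\zeta_{j,i}$ is $\gamma(1+\omega_{j,i})2^{-jt}$, and that of $\chi_i$ is $\gamma\nu_i$.

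Order the basis so that the eigenvalues $\mu_k$ for $\omega=0$ are non-increasing. Fix $y\in(0,1]$ and count the indices with $\mu_k\ge y$. The constant, the functions (c) and the $\zeta_{j,i}$ together contribute a number of order $y^{-1/t}$. The $h_j$ and the $\chi_i$ contribute $\lesssim1+\log(1/y)$. Thus $\mu_k\asymp k^{-t}$. Since $\mu_k\le\la_k(\omega)\le2\mu_k$, the claims about eigenvalues and indices follow.

It remains to prove that $\sum_{k:\mu_k\ge y}\phi_k^2\lesssim y^{-\alpha/t}$, since we can then take $y=\mu_m$. By \eqref{prod} with $x=w$, we have $\sum_i\zeta_{j,i}^2\lesssim2^{j\alpha}$. So the $\zeta_{j,i}$ and the functions (c) contribute at most a constant times
$$\sum_{j:\,2^{-jt}\ge y}2^{j\alpha}\lesssim y^{-\alpha/t}.$$
The $h_j$ contribute at most a constant times
$$\sum_{j:\,2^{-jt'}\ge y}2^{j\beta}\lesssim y^{-\beta/t'}=y^{-\alpha/t}.$$
If $\gamma\nu_i\ge y$, then $\|\chi_i\|_\infty^2=2^{-i}\nu_i^{-1/(1+t)}\le2^{-i}y^{-\alpha/t}$, and these bounds are summable in $i$. The constant function contributes $1$.
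\end{proof}

\section{Proofs}\label{s:proofs}

\begin{proof}[Proof of Theorem \ref{t:oracle}]
Write
$$\xi_k\tilde r_k-\theta_k=\xi_k(\tilde r_k-r_k)+(\la_k\xi_k-1)\theta_k .$$
The variables $\xi_k$ and $\tilde r_k$ are independent, and Lemma \ref{l:inv} gives $\E\xi_k^2\lesssim\la_k^{-2}$. By \eqref{IP} and Lemmas \ref{l:block} and \ref{l:inv},
$$\E\|\vphi^\star-\vphi\|^2\lesssim\sum_{j\ge0}2^{2jt}\min(|r_{I_j}|^2,\delta_j^2)+\sum_{j\ge0}2^{2jt-K_j}\delta_j^2+\sum_{k\ge1}\theta_k^2\min\Big(1,\frac{V_k}{n\la_k^2}\Big).$$
Since $\delta_j^2\asymp2^j/n$, the middle sum is $\lesssim1/n$. Fix $m\ge1$. In the first sum, the blocks with $2^j\le m$ contribute $\lesssim m^{2t+1}/n$, and the others contribute $\lesssim\sum_{k>m}\theta_k^2$. We conclude with $1\le m^{2t+1}\lesssim\sum_{k\le m}\la_k^{-2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:rate}]
We have $R_0(m,\vphi)\lesssim m^{-2s}+m^{2t+1}/n$, so the first term in \eqref{oracle} is $\lesssim n^{-2s/(2s+2t+1)}$. Denote the last sum in \eqref{oracle} by $\Sigma$. We bound it in two ways.

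First, \eqref{mom} gives $|r|\le1$, and hence
$$\la_k|\theta_k|=|\E[r(W)\psi_k(W)]|\le\|\psi_k\|_1 .$$
Since $V_k\le\|\psi_k\|_1^{-2}$, it follows that $\theta_k^2V_k\le\la_k^{-2}$. Therefore
$$\Sigma\le\inf_m\Big\{\frac1n\sum_{k\le m}\la_k^{-4}+\sum_{k>m}\theta_k^2\Big\}\lesssim n^{-2s/(2s+4t+1)} .$$

Second, if $\alpha<\infty$, put $D'=\max(\alpha+t,2s+2t+1)$. Then $V_k\la_k^{-2}\lesssim k^{D'}$ and $D'>2s$, so
$$\Sigma\lesssim\sup_kk^{-2s}\min(1,k^{D'}/n)\le n^{-2s/D'} .$$
The result follows because $D(\alpha)=\min(D',2s+4t+1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
In all cases $\psi_k=\phi_k$. Given $(X,W)$, the response takes the values $\pm1$ with mean $r(W)$, where $r=T\vphi$ and $|r|\le1/2$. Letting the response depend on $W$ alone is the device of \cite{CR}. Then \eqref{model} and \eqref{mom} hold, and $\mathrm{Var}(Y\psi_k(W))=1-r_k^2\in[3/4,1]$.

\medskip\noindent
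\emph{Case $2s+t+1<\alpha\le2s+3t+1$.} Take a summable profile and the system of Lemma \ref{l:system}. Conditions \eqref{IP} and \eqref{growth} hold once $L$ is large enough. Let $P_\omega$ be the law under which $(X,W)$ has density $f_\omega$ and
$$r=\kappa e_0,$$
where $\kappa>0$ is small enough that $|r|\le1/2$. The law of $(Y,W)$ does not depend on $\omega$. By \eqref{e0}, the solution of $T_\omega\vphi_\omega=r$ is
\begin{equation}\label{phiomega}
\vphi_\omega=\sum_{j,i}\frac{\tau_j}{1+\omega_{j,i}}\,\zeta_{j,i},\qquad \tau_j=\frac\kappa\gamma\,\rho_{j-1}b_j2^{j(t-1/2)} .
\end{equation}
Here $\tau_j^2\asymp\kappa^2\eps_j2^{-j(2s+1)}$. The index of $\zeta_{j,i}$ is of order $2^j$, so
$$\sum_kk^{2s}\theta_k^2\lesssim\kappa^2\sum_j\eps_j .$$
Thus $P_\omega\in\cP(\cS)$ for all $\omega$, with a $\kappa$ depending only on $s,t,\alpha,Q$ and on an upper bound for $\sum_j\eps_j$.

Fix a level $J\ge1$ and set $\omega_{j,i}=0$ for $j\ne J$. Suppose that $\omega$ and $\omega'$ differ only at $(J,i)$. The conditional law of $Y$ given $(X,W)$ is the same under both. Hence $f_{\omega'}\ge F/2$ and \eqref{fisher} give
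$$\chi^2(P_\omega,P_{\omega'})=\iint\frac{(f_\omega-f_{\omega'})^2}{f_{\omega'}}\le2\gamma^22^{-2Jt}\iint\frac{\zeta_{J,i}^2(x)\zeta_{J,i}^2(w)}{F(x,w)}\le C_32^{-J(\alpha+t)},$$
where $C_3\ge1$ depends only on $s,t,\alpha$. Let $J$ be the smallest integer with $2^{J(\alpha+t)}\ge2C_3n$. This choice does not depend on the profile. Lemma \ref{l:assouad}, with $m=2^J$, $\tau=\tau_J/2$ and $v_i=-\zeta_{J,i}$, gives
$$M_n(\cS)\ge\frac{2^J\tau_J^2}{64}\gtrsim\kappa^2\eps_J\,n^{-2s/(\alpha+t)} .$$

For (i), take $\eps_j=2^{-\eta\min(j,|j-J|)}$. This is a profile with $\eps_J=1$ and $\sum_j\eps_j\le3/(1-2^{-\eta})$. For (ii), take $\eps_j=(1+\eta j/4)^{-2}$. This is a profile because $(1+\eta/4)^2\le2^\eta$. It is summable, it does not depend on $n$, and $\eps_J\asymp(\log n)^{-2}$.

\medskip\noindent
\emph{Case $\alpha>2s+3t+1$.} The systems built for the value $2s+3t+1$ also have growth of order $\alpha$, and they give the claimed bounds.

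\medskip\noindent
\emph{Case $\alpha\le2s+t+1$.} This is the known-operator bound of \cite{HH,CR}. We give the argument for our class. Take the Haar basis of $L^2(0,1]$, for which $\sum_{k\le m}\phi_k^2\le2m$. Let $T$ be the mixture, with weights $(1-2^{-t})2^{-jt}$, $j\ge0$, of the conditional expectations given the partitions into $2^j$ equal intervals. The $2^J$ Haar wavelets $v_i$ of level $J$ have eigenvalue $2^{-(J+1)t}$, so \eqref{IP} holds. Put
$$\vphi_\omega=\kappa2^{-J(s+1/2)}\sum_i\omega_iv_i .$$
For small $\kappa$, condition \eqref{sob} holds and $|T\vphi_\omega|\le1/2$. Neighbouring laws satisfy $\chi^2\le\frac43\kappa^22^{-J(2s+2t+1)}$. Take $\kappa\le1/2$ and the smallest $J$ with $2^{J(2s+2t+1)}\ge n$. Lemma \ref{l:assouad} then gives $M_n(\cS)\gtrsim n^{-2s/(2s+2t+1)}$, which proves both (i) and (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:bounded}]
Let $m=\lceil n^{1/(2s+2t+1)}\rceil$. Let $\mathcal F$ be the set of functions $h=\sum_kh_k\phi_k$ with $\sum_kk^{2s}h_k^2\le Q$ and $\|h\|_\infty\le A$. The sequences $(k^{-t}h_k)$ lie in the ellipsoid of $\ell^2$ with semi-axes $\sqrt Q\,k^{-s-t}$. The logarithm of its covering number at radius $y\le1$ is $O(y^{-1/(s+t)})$, see \cite[Section 1.3]{CS}. So there is a set $\mathcal N\subset\mathcal F$ with $\log|\mathcal N|\lesssim m$ such that, for every $\vphi\in\mathcal F$,
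$$\min_{h\in\mathcal N}\sum_kk^{-2t}(\theta_k-h_k)^2\le m^{-2s-2t}.$$
Choose an odd $K\lesssim m$ with $K\ge\max(m,3,\log_2|\mathcal N|)$. We may assume $K\le n$, since otherwise $n$ is bounded and the zero estimator suffices.

For $h\in\mathcal N$, consider the vector $Z_h=(1+A)^{-1}(Y-h(X))(\psi_k(W))_{k\le m}$. It satisfies the variance condition of Lemma \ref{l:mom}, and its mean is
$$\mu_h=(1+A)^{-1}\big(\la_k(\theta_k-h_k)\big)_{k\le m}.$$
Using the whole sample, let $\hat h$ minimize $|\mathrm{MM}_K(Z_h)|$ over $\mathcal N$. Put $G=\max_{h\in\mathcal N}|\mathrm{MM}_K(Z_h)-\mu_h|$. A union bound gives
$$P\big(G>120x\sqrt{K/n}\big)\le2^K(2x)^{-K}=x^{-K},\qquad x\ge1,$$
so $\E G^2\lesssim m/n$. Moreover $|\mu_{\hat h}|\le\min_{h\in\mathcal N}|\mu_h|+2G\lesssim m^{-s-t}+G$. Both $\hat h$ and $\vphi$ satisfy \eqref{sob}, and therefore
$$\E\|\hat h-\vphi\|^2\lesssim m^{2t}\,\E|\mu_{\hat h}|^2+m^{-2s}\lesssim m^{-2s}+\frac{m^{2t+1}}n .$$
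This is the announced rate.
\end{proof}

\begin{proof}[Proof of Remark \ref{r:mom}]
Under $P_\omega$ we have $\E(Y|X)=T_\omega^2\vphi_\omega\ne\vphi_\omega$, because the eigenvalues of the $\zeta_{j,i}$ are less than $1$. So $\E(U|X)\neq0$.

The terms of level $j$ in \eqref{phiomega} have a sum of $L^2$ norm $\lesssim2^{-js}$. By \eqref{env} and $H_j^2\le2^{j\beta}$, this sum has supremum norm $\lesssim2^{-js+j\beta/2}$. Its $L^p$ norm is therefore $\lesssim2^{-js+j\beta(1/2-1/p)}$. These bounds are summable in $j$ when $p<2+4s/(\beta-2s)$, and $0<\beta-2s\le3t$. Finally, $|U|\le1+|\vphi_\omega(X)|$.
\end{proof}

\end{document}
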